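# A Note on Multiple-Instance Learning without Estimating the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai (1998) proved that learnability with one-sided or two-sided classification noise implies learnability from multiple-instance examples, and that such examples can answer statistical queries efficiently. Their proofs start by estimating how often an example is negative. We give shorter proofs that never estimate this quantity. The one-sided reduction needs only a coin toss and Markov's inequality, and the other two results follow from one exact sampling identity. The noisy learner now has to tolerate only a constant noise rate. The same identity yields the $\tilde O(d^2r/\epsilon^2)$ sample bound for axis-parallel rectangles.

**Keywords:** Multiple-instance examples, classification noise, statistical queries, exact sampling

## 1. Introduction and Definitions

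In the multiple-instance model of Dietterich et al. (1997), instances come in groups of $r$, which we call *bags*. The learner sees every instance of a bag but is told only whether the bag contains a positive one. Thus a concept $c:X\to\{0,1\}$ assigns to a bag the label
$$c_{multi}(x_1,\ldots,x_r)=c(x_1)\vee\cdots\vee c(x_r).$$
We work in the PAC version of this model, due to Long and Tan (1996).

*Definition 1.* A class $C$ is *PAC-learnable from multiple-instance examples* if there is an algorithm that, for all $r\ge 1$, $c\in C$, $\epsilon,\delta\in(0,1)$ and distributions $D$ on $X$, draws labeled bags from $D^r$ and with probability at least $1-\delta$ outputs a hypothesis whose error against $c_{multi}$ under $D^r$ is at most $\epsilon$. It must run in time polynomial in $r$, $1/\epsilon$, $1/\delta$ and the usual size parameters.

Throughout, $p=\Pr_{x\sim D}[c(x)=0]$, and $q=p^r$ is the probability that a bag is negative. The instances of a negative bag are independent draws from $D^-$, which is $D$ conditioned on $c(x)=0$.

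Long and Tan (1996) and Auer et al. (1997) gave algorithms for rectangles. Blum and Kalai (1998) then found the general reductions stated below as Theorem 1, Corollary 1 and Theorem 2. Later work, such as that of Sabato and Tishby (2012), treats dependent instances under stronger assumptions on the learner. For independent instances, the original proofs are the simplest we know of.

Blum and Kalai give the label of each bag to its first instance. The resulting noise rate is unknown and may be close to 1, and most of their argument deals with this. They estimate $q$ and test the estimate with Chernoff bounds in both directions. For two-sided noise, they also try every possible number of label flips and validate the resulting hypotheses. For statistical queries, they bound the error in the $r$th root of the estimate and combine it with three further estimates. The proofs below need none of these steps.

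Several ingredients are borrowed. The "all positive" fallback, the passage from instance error to bag error, and the decomposition of a query are from Blum and Kalai. Producing noisy labels by mixing unlabeled data with data of one class comes from learning with positive and unlabeled examples (Denis, 1998; Lee and Liu, 2003). If one watches a single position, the sampler of Lemma 1 is Mendo's (2019) method for making a coin of bias $q^{1/r}$ from a coin of bias $q$. The product in its proof is also DeGroot's (1959) unbiased estimator, applied to group testing by Haber et al. (2018). What we have not seen before is that one wait for a negative bag yields $r$ *independent* such coins, or the use of these coins in learning.

## 2. A reduction to learning with constant noise

Under *1-sided* noise of rate $\eta<1$, each negative example is independently mislabeled with probability $\eta$, and positive examples are never mislabeled. Under *2-sided* noise of rate $\eta<1/2$, examples of both kinds are mislabeled with probability $\eta$. The learner must work for every distribution on instances. It may be given an upper bound on $\eta$, and it runs in polynomial time when that bound is a constant.

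**THEOREM 1** *Every class that is PAC-learnable with 1-sided random classification noise is PAC-learnable from multiple-instance examples. A learner for noise rates $\eta\le 1/2$ suffices.*

**COROLLARY 1** *Every class that is PAC-learnable with 2-sided random classification noise is PAC-learnable from multiple-instance examples. A learner for the single rate $\eta=1/3$ suffices.*

Every class learnable from statistical queries is learnable with 2-sided noise (Kearns, 1993), so Corollary 1 covers all such classes.

**Proof (of Theorem 1):** Suppose the learner needs $m$ examples to reach error $\epsilon/(2r)$ with probability $1-\delta/2$ when $\eta\le1/2$. To make one example, let $x$ be the first instance of a fresh bag, let $y$ be the first instance of the next negative bag, and toss a fair coin to choose between $(x,1)$ and $(y,0)$. Make $m$ examples, run the learner to obtain $h$, and output $h_{multi}$. If this would take more than $4m/(\epsilon\delta)$ bags, stop and output "all positive."

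If $q=0$ we always stop, and the output is correct. Otherwise, consider the process without the limit on bags. Since $x\sim D$ and $y\sim D^-$, the examples are independent, with the following densities relative to $D$:

| | label 1 | label 0 |
|---|---|---|
| positive instance | $1/2$ | $0$ |
| negative instance | $1/2$ | $1/(2p)$ |

This is 1-sided noise of rate $p/(1+p)\le 1/2$ over an instance distribution $D'\ge D/2$. So with probability at least $1-\delta/2$, the error of $h$ under $D$ is at most $\epsilon/r$. By a union bound over the $r$ positions, $h_{multi}$ then has error at most $\epsilon$.

"All positive" has error $q$, so the limit can do harm only if $q>\epsilon$. In that case the expected number of bags is $m(1+1/q)\le 2m/\epsilon$, and by Markov's inequality the limit is exceeded with probability at most $\delta/2$. ■

To make the noise symmetric we must remove the unknown factor $1/p$ from the table. Define a *censored draw* to be a draw from $D$ that is replaced by a blank symbol $\bot$ if it is positive. Relative to $D$, it has density 1 on negative instances and 0 on positive ones. Bags supply censored draws as follows.

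> **Censor.** Draw bags until one is negative. After the $j$th positive bag, pick an integer uniformly from $\{1,\ldots,rj\}$, and if it is at most $r$, mark that position. Output the negative bag with $\bot$ in every marked position.

**LEMMA 1** *If $q>0$, the $r$ entries output by Censor are independent censored draws.*

**Proof:** Exactly $k$ positive bags precede the negative one with probability $q(1-q)^k$. Hence any given $s$ positions all stay unmarked with probability
$$\sum_{k\ge0}q(1-q)^k\prod_{j=1}^k\Big(1-\frac{s}{rj}\Big)\;=\;q\cdot q^{s/r-1}\;=\;p^s,$$
by the binomial series $(1-t)^{a-1}=\sum_{k\ge0}t^k\prod_{j=1}^k(1-a/j)$, valid for $|t|<1$. So the positions stay unmarked independently, each with probability $p$. The instances of the negative bag are independent draws from $D^-$, and they are independent of the marks. ■

**Proof (of Corollary 1):** We change only how an example is made. Take $x$ as before, let $z$ be the first entry from a fresh run of Censor, and roll a die. Use $(x,1)$ on two faces, $(x,0)$ on one face, and $(z,0)$ on three faces. If the result is $(\bot,0)$, start over with new $x$ and $z$. The densities for one attempt are:

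| | label 1 | label 0 |
|---|---|---|
| positive instance | $2/6$ | $1/6$ |
| negative instance | $2/6$ | $4/6$ |

Starting over scales all four entries up by a common factor. We therefore have 2-sided noise of rate exactly $1/3$, again over a distribution $D'\ge D/2$. An attempt succeeds with probability at least $1/2$, so the expected number of bags per example is at most $2(1+1/q)$. The proof of Theorem 1 now applies with the limit doubled. ■

Theorem 1 also holds for learners that require the exact noise rate: replacing $y$ by $z$ in its proof, and starting over on $(\bot,0)$, makes the rate exactly $1/2$. Note that both proofs reweight $D$, and so rely on the learner being distribution-free, as it is in these statements. Blum and Kalai's construction leaves $D$ unchanged.

## 3. A reduction to statistical queries

A statistical query (Kearns, 1993) specifies a function $\chi:X\times\{0,1\}\to\{0,1\}$ and asks for $P_\chi=\mathbf E_{x\sim D}[\chi(x,c(x))]$ to within an additive tolerance $\tau$. With censored draws, the answer is a single empirical average. We use all $r$ outputs of Censor, and two standard bounds:

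- (Hoeffding) The average of $M$ independent variables with values in an interval of length $\ell$ differs from its mean by more than $\tau$ with probability at most $2e^{-2M\tau^2/\ell^2}$.
- (Chernoff) A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**THEOREM 2** *Let $\delta\in(0,1)$ and $\tau\in(0,1/r)$, and suppose a bound $0<\tilde q\le q$ is known. With probability at least $1-\delta$, any $n$ statistical queries can be answered to tolerance $\tau$ from $O\big(\frac{\ln(2n/\delta)}{r\tau^2\tilde q}\big)$ bags, in time $O\big(\frac{\ln(2n/\delta)}{\tau^2}(\frac1{\tilde q}+nT_\chi)\big)$. Here $T_\chi$ bounds the time for one evaluation of a query.*

**Proof:** Let $K=\lceil 5\ln(4n/\delta)/(r\tau^2)\rceil$ and $M=rK$. Take $x_1,\ldots,x_M$ from $K$ fresh bags and $z_1,\ldots,z_M$ from $K$ runs of Censor. Setting $\chi(\bot,0)=\chi(\bot,1)=0$, answer the query $\chi$ with
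$$\frac1M\sum_{i=1}^M\big(\chi(x_i,1)+\chi(z_i,0)-\chi(z_i,1)\big).$$
The terms lie in $[-1,2]$. By Lemma 1 they are independent, each with mean
$$\mathbf E_{x\sim D}\big[\chi(x,1)+(1-c(x))(\chi(x,0)-\chi(x,1))\big]=P_\chi .$$
So some answer is out of tolerance with probability at most $2ne^{-2M\tau^2/9}\le\delta/2$.

Give up if the runs of Censor need more than $\lceil 2K/\tilde q\rceil$ bags in total. That many bags contain fewer than $K$ negative ones with probability at most $e^{-K/4}$, which is at most $\delta/2$ since $r\tau^2<1$. We thus read $O(K/\tilde q)$ bags, in time $O(r)$ each, and evaluate each query $O(M)$ times. ■

Here, as in Blum and Kalai's proof, the union bound is over queries that do not depend on the sample. Adaptively chosen queries can each be given a fresh sample, at the cost of a factor $n$ in the number of bags. For arbitrary adaptive queries, a logarithmic dependence on $n$ is impossible even when $r=1$ (Steinke and Ullman, 2015).

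## 4. Axis-Parallel Rectangles

Lemma 1 also recovers Blum and Kalai's application. Like them and Auer et al. (1997), we approximate each side of the target from within and then convert instance error to bag error. In place of a binary search we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): with probability at least $1-2e^{-2M\gamma^2}$, the empirical distribution function of $M$ independent draws is everywhere within $\gamma$ of the true one. The notation $\tilde O$ omits logarithmic factors.

**THEOREM 3** *Axis-parallel rectangles in $\mathbb R^d$ are PAC-learnable from $\tilde O(d^2r/\epsilon^2)$ bags in time $\tilde O(d^3r^2/\epsilon^2)$.*

**Proof:** The case $r=1$ is ordinary PAC learning, solved by the smallest rectangle containing the positive examples. Assume $r\ge2$. Choose $N=\tilde O(d^2r/\epsilon^2)$ such that $N\ge256d^2rL/\epsilon^2$, where $L=\ln(16dN/\delta)$. Run Censor repeatedly on a stream of $N$ bags, and let $K$ be the number of completed runs, that is, the number of negative bags. If $K<\epsilon N/2$, output "all positive." Otherwise draw $K$ more bags, so that we hold $rK$ ordinary draws $x$ and $rK$ censored draws $z$.

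For a half-space $H$ of the form $\{u:u_i\le t\}$ or $\{u:-u_i\le t\}$, the mass of the positive instances in $H$ is
$$w(H)=\Pr[x\in H]-\Pr[z\in H].$$
Let $\hat w(H)$ be the corresponding difference of empirical frequencies, and let $\tau=\sqrt{2L/(rK)}$. Delete from $\mathbb R^d$ every such $H$ with $\hat w(H)\le\tau$, and output $h_{multi}$ for the remaining, possibly empty, rectangle $h$. Sorting each coordinate finds $h$ in time $\tilde O(drN)$.

For the analysis, extend both sequences of draws indefinitely. Apply the inequality with $\gamma=\tau/2$ to the $4d$ signed coordinates of $x$ and $z$, reading $\bot$ as $+\infty$, for each of the $N$ possible positive values of $K$. Except with probability $8dNe^{-L}=\delta/2$, we get $|\hat w(H)-w(H)|\le\tau$ for all $H$. Every negative point lies in some $H$ with $w(H)=0$, so $h\subseteq c$. The deleted half-spaces form $2d$ nested families, and each half-space among them has $w(H)\le2\tau$. Hence the error of $h$ under $D$ is some $\alpha\le4d\tau$.

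Let $Q=\max(q,\epsilon)$ and $P=Q^{1/r}$, so that $P\ge p$ and $P\ge\sqrt Q$. If $q>\epsilon$, then $K\ge qN/2$ except with probability $e^{-\epsilon N/8}\le\delta/2$. Outside this event, either we output "all positive" and $q\le\epsilon$, or $K\ge QN/2$. In the second case $\tau\le\epsilon/(8dr\sqrt Q)$, and so $r\alpha/P\le\epsilon/(2Q)\le1/2$. The error of $h_{multi}$ is then
$$(p+\alpha)^r-p^r\;\le\; r\alpha(P+\alpha)^{r-1}\;\le\; Q\,\frac{r\alpha}{P}\,e^{r\alpha/P}\;\le\;\frac{\epsilon}{2}\,e^{1/2}\;<\;\epsilon.\qquad ■$$
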